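# On Recognising Near-Bayes Optimal Algorithms from Their Martingale Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Holmes (2024) justify the martingale posterior of a learning algorithm by postulating that the algorithm is near-Bayes optimal for an unknown task distribution. We ask whether the algorithm alone reveals if such a distribution exists. For stable algorithms in the Gaussian sequence model we answer this with dimension-free bounds, using a nonnegative gap computed from the algorithm's own imputations. If the gap vanishes, the algorithm is near-Bayes optimal with its martingale posterior as the task distribution. If it does not, then under regularity conditions no task distribution works. For likelihood-based approximate martingales the test reduces to one comparison: the variance of the martingale posterior is asymptotically at least the degrees of freedom per observation, and a task distribution exists exactly when the two agree.

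## 1 Introduction

Martingale posteriors (MPs; Fong et al., 2023) attach uncertainty estimates to algorithms that have no evident Bayesian counterpart. The algorithm repeatedly imputes a future observation and refits, and the law of its limiting estimate serves as a posterior. Wang and Holmes (2024) gave a reason to trust this law. If the algorithm is stable, is close to a martingale, and has nearly optimal average risk under a task distribution $\pi$, then its MP approximates the posterior of $\pi$.

The first two hypotheses concern the algorithm and can be inspected. The third compares it with an unavailable estimator, under a distribution that nobody can write down. This leads to our **basic question**: *can we decide, by running an algorithm, whether it is near-Bayes optimal for any task distribution at all?*

We show that in the Gaussian sequence model we can, and that only one candidate needs to be examined, namely the MP itself. The answer is simplest for martingale algorithms that see the data through the likelihood. Up to lower-order terms, every stable algorithm of this kind satisfies

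$$\text{total variance of the MP}\ \ge\ \frac{\text{degrees of freedom}}{\text{sample size}}. \tag{1}$$

Provided its MP contracts, the algorithm is near-Bayes optimal for some task distribution if and only if (1) is asymptotically an equality. A single comparison, made at the observed data, thus certifies a nonlinear high-dimensional algorithm at every later sample size. Equality is automatic for penalised least squares, so for these estimators near-optimality follows from stability and the martingale property.

Our general criterion does not assume a martingale, and its sufficiency extends to algorithms that depend on the order of the data. The closest earlier result characterises *exact* posterior means in continuous time, through identities required at every input (Daras et al., 2023). To our knowledge no approximate, dimension-free version was available.

We give background in §2, results and examples in §3, and a way to compute the criterion in §4. Related work is discussed in Appendix A and all proofs are in Appendix B.

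## 2 Background

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $Df$ for the Jacobian of $f$, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Constants in $\lesssim$ and $O(\cdot)$ are universal.

**Bayesian modelling.** The model is $p_\theta=\mathcal N(\theta,I_d)$, with $d$ finite but arbitrary. We fix the observed data $z_{1:n}$, $n\ge0$, and suppress them from the notation. An algorithm is then a sequence of estimators $\mathcal A_j(z_{n+1:j})$, $j\ge n$.

A *task distribution* is any law $\pi$ on $\mathbb R^d$ with finite second moment. It describes the parameter after $z_{1:n}$ has been seen: $\theta_0\sim\pi$, and $z_{n+1},z_{n+2},\ldots$ are i.i.d. from $p_{\theta_0}$. With $m_j=\mathbb E(\theta_0\mid z_{n+1:j})$, the risks of the algorithm and of the Bayes rule are

$$R_j(\pi)=\mathbb E\|\mathcal A_j(z_{n+1:j})-\theta_0\|^2,\qquad \bar R_j(\pi)=\mathbb E\|m_j-\theta_0\|^2.$$

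The *excess error* is $R_j-\bar R_j=\mathbb E\|\mathcal A_j-m_j\|^2$.

**Martingale posteriors.** With i.i.d. $\xi_j\sim\mathcal N(0,I_d)$, define

$$\hat\theta_j=\mathcal A_j(\hat z_{n+1:j}),\qquad \hat z_{j+1}=\hat\theta_j+\xi_{j+1},\qquad j\ge n. \tag{2}$$

The MP $\nu$ is the law of $\hat\theta_\infty=\lim_j\hat\theta_j$. We keep this name even when $\hat\theta_j$ is not a martingale. Let $\mathcal F_j=\sigma(\xi_{n+1:j})$ and $\mathbb E_j=\mathbb E(\cdot\mid\mathcal F_j)$.

**Degrees of freedom.** The degrees of freedom of an estimator are its divergence with respect to the sample mean. In expectation they measure the covariance between data and fit (Stein, 1981; Efron, 2004). For a posterior mean, the Jacobian with respect to one observation is the posterior covariance. Exact Bayesian inference therefore satisfies (1) with equality.

## 3 Near-Optimality from Martingale Posteriors

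### 3.1 Setup and Main Results

**Analysis setup.** Our first assumption is a Lipschitz form of replace-one stability (cf. Bousquet and Elisseeff, 2002). Least squares with any convex penalty satisfies it with $L=1$.

**Assumption 1 (stability).** There is $L\ge1$ such that, for all $j>n$ and all inputs,
$$\|\mathcal A_j(z_{n+1:j})-\mathcal A_j(z'_{n+1:j})\|\le \frac Lj\sum_{i=n+1}^j\|z_i-z_i'\|.$$

**Assumption 2 (existence of the MP).** $\hat\theta_j\to\hat\theta_\infty$ in $L^2$, and $\mathbb E\|\hat\theta_\infty-\hat\theta_n\|^2>0$.

For $j>i\ge n$ let $J_{i,j}=\partial\mathcal A_j/\partial z_{i+1}$, evaluated at the imputations. It exists almost surely by Rademacher's theorem. Define the *spread*, *leverage* and *sensitivity* by

$$V_i=\mathbb E\|\hat\theta_\infty-\hat\theta_i\|^2,\qquad D_i=\mathbb E\langle\xi_{i+1},\hat\theta_\infty\rangle,\qquad S_i=\sum_{j>i}\mathbb E\|J_{i,j}\|_F^2 .$$

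None of these involves a task distribution. Our goal is to compare the *gap*

$$\Gamma_i=V_i-2D_i+S_i,\qquad \gamma=\sup_{i\ge n}\Gamma_i/V_n,$$

with the relative excess error

$$\mathcal E(\pi)=\sup_{j\ge n}\,\bigl(R_j(\pi)-\bar R_j(\pi)\bigr)/V_n .$$

**Main results.** We first show that a small gap produces a task distribution.

**Theorem 1 (proof in App. B.2).** *Under Assumptions 1–2, $\Gamma_i\ge0$ for all $i\ge n$, and the following hold.*

*(i) For $N>n$ put $\mathcal V=\sum_{i=n}^{N-1}V_i$ and $\Delta=\sum_{i=n}^{N-1}\Gamma_i$. Then*
$$\sqrt{\mathcal V}-2\sqrt\Delta\ \le\ \Bigl(\sum_{j=n}^{N-1}\bar R_j(\nu)\Bigr)^{1/2}\le\ \Bigl(\sum_{j=n}^{N-1}R_j(\nu)\Bigr)^{1/2}\le\ \sqrt{\mathcal V}+2L\sqrt\Delta .$$

*(ii) If $\gamma\le L^{-2}$, then $\mathcal E(\nu)\le 24L\gamma^{1/4}$.*

The hypothesis concerns only synthetic data. The conclusion concerns i.i.d. data from tasks drawn from $\nu$, and says that no estimator, stable or otherwise, does much better on them. For $n=0$, part (i) gives a prior that depends on no data.

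The converse needs more structure. The next assumption holds for every method that accesses the data only through the log-likelihood up to an additive constant.

**Assumption 3 (likelihood-based algorithm).** $\mathcal A_j=a_j(z_1+\dots+z_j)$ for some maps $a_j$.

Write $Y_j$ for the sum of the real and imputed data up to $j$. Then $J_{i,j}=J_j:=Da_j(Y_j)$ does not depend on $i$. Set

$$\omega_h=\sup_{i\ge n,\ 0\le k\le h}\frac1{V_n}\,\mathbb E\Bigl\|\hat\theta_{i+k+1}-\hat\theta_i-\sum_{j=i+1}^{i+k}J_j\xi_{j+1}\Bigr\|^2,\qquad \tau_N=\sup_{i\ge N}\frac{V_i+S_i}{V_n}.$$

Here $\omega_h$ is the error of a first-order expansion over about $h$ imputations, and $\tau_N$ measures what remains to be learned after time $N$.

**Theorem 2 (proof in App. B.3).** *Suppose Assumptions 1–3 hold and $n\ge2L$. There is $C_L$, depending only on $L$, such that for every task distribution $\pi$, every $N>n$ and every $1\le h\le N$,*
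$$\gamma\ \le\ C_L\frac Nh\Bigl[\Bigl(\frac Nn\Bigr)^{2L}\bigl(\mathcal E(\pi)+\omega_0\bigr)+\omega_h\Bigr]+8\tau_N .$$

For approximate martingales the gap reduces to one number. Define the drift $r_j(y)=\mathbb E\,a_{j+1}(y+a_j(y)+\xi)-a_j(y)$, where $\xi\sim\mathcal N(0,I_d)$, and put

$$\rho=\sum_{j\ge n}\|r_j(Y_j)\|_2+\Bigl(\sum_{j>n}\mathbb E\|Dr_j(Y_j)\|_F^2\Bigr)^{1/2},\qquad \kappa=\frac Ln+\frac{\rho}{\sqrt{V_n}} .$$

The first term of $\rho$ is what the approximate martingale condition of Wang and Holmes controls. The second is an additional smoothness requirement.

**Theorem 3 (proof in App. B.4).** *Suppose Assumptions 1–3 hold and $\kappa\le1$. Then*
$$\gamma\ =\ 2\Bigl(1-\frac{D_n}{V_n}\Bigr)+O(\kappa)\ =\ \frac1{V_n}\sum_{j>n}\mathbb E\|J_j-J_j^\top\|_F^2+O(\kappa). \tag{3}$$
*Moreover, $\omega_h=O(\kappa)$ for all $h$, and $\tau_N\le 2V_N/V_n+O(\kappa)$.*

If the drift is zero, then $V_n$ is the total variance of the MP and $D_n=\mathbb E\operatorname{tr}J_{n+1}$, the expected degrees of freedom of $\mathcal A_{n+1}$ divided by $n+1$. Since $\gamma\ge0$, (3) is the precise form of (1).

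**Corollary 4 (proof in App. B.4).** *Consider a sequence of problems with $n\to\infty$, in which the dimension, data and algorithm may vary. Suppose Assumptions 1–3 hold with a common $L$, and*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{\omega_{\lfloor\delta n\rfloor}}{\delta}=0,\qquad \lim_{K\to\infty}\limsup_{n\to\infty}\tau_{Kn}=0. \tag{4}$$
*Then the following are equivalent:*

*(a) $\inf_\pi\mathcal E(\pi)\to0$;*

*(b) $\mathcal E(\nu)\to0$;*

*(c) $\gamma\to0$.*

*If $\kappa\to0$, the first condition in (4) is automatic, and (a)–(c) are equivalent to*

*(d) $D_n/V_n\to1$.*

The first condition in (4) allows a drift as large as the MP itself. Over $\delta n$ steps a smooth drift of that size contributes order $\delta^2$ to $\omega_{\lfloor\delta n\rfloor}$, as in §3.2.3.

**Remark 1 (averaging over the data).** The proof of Theorem 2 is unchanged if $z_{1:n}$ is random, $\pi$ depends on it, and every expectation also averages over it. Take $\pi$ to be the posterior of a prior that generates the data. Then $R_j-\bar R_j$ is the excess error of Wang and Holmes. Under (4), a non-vanishing gap therefore rules out an excess error that is uniformly $o(V_n)$ in their setting.

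### 3.2 Examples

#### 3.2.1 Preconditioned Gradient Descent

Let $a_j(y)=(jI+\Lambda)^{-1}y$, where $\Lambda+\Lambda^\top\succeq0$. Equivalently,
$$\hat\theta_j=\hat\theta_{j-1}+(jI+\Lambda)^{-1}(\hat z_j-\hat\theta_{j-1}).$$
Here $L=1$ and $\rho=0$. Symmetric $\Lambda$ gives sequential maximum likelihood and ridge estimation, and (3) gives $\gamma=O(1/n)$ in every dimension.

Now take $\Lambda=nU$, with $U$ orthogonal and skew-symmetric. The martingale and stability assumptions of Wang and Holmes still hold. However,
$$V_n=\sum_{j>n}\frac d{j^2+n^2},\qquad D_n=\frac{d(n+1)}{(n+1)^2+n^2},\qquad \frac{D_n}{V_n}\to\frac{1}{2\arctan 1}\approx0.64 .$$
By Corollary 4, no task distribution makes this algorithm near-optimal.

#### 3.2.2 Nonlinear Regularisation

A stable penalised least squares estimator is the gradient of the convex function
$$y\mapsto\sup_\theta\{\langle\theta,y\rangle-j\|\theta\|^2/2-\mathrm{pen}_j(\theta)\},$$
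so its Jacobian is symmetric almost everywhere. The same is true of any coordinatewise rule. For all such algorithms, Theorems 1 and 3 give
$$\mathcal E(\nu)\lesssim L\kappa^{1/4}$$
once $L^2\kappa$ is below a universal constant. The penalty need not be convex, separable or constant in $j$.

There are also many nonlinear approximate martingales for which symmetry is not imposed. Let $F$ be any monotone map with a $\lambda$-Lipschitz Jacobian, and let $\mathcal A_j$ solve $\sum_{i\le j}(z_i-\theta)=F(\theta)$. Estimating equations of this form arise in regularisation by denoising, where asymmetric Jacobians are common (Reehorst and Schniter, 2019). In App. B.5 we show that $L=1$ and $\rho\lesssim\lambda d/n^2$, and that a backward correction makes $\rho$ arbitrarily small for every such $F$.

#### 3.2.3 Early Stopping

Take $d=1$ and $\sum_{i\le n}z_i=0$. Run gradient flow on $\frac12\sum_{i\le j}(z_i-\theta)^2$ from zero for time $1/n$. The result is
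$$a_j(y)=(1-e^{-j/n})\,y/j .$$
At each single sample size this is exactly the posterior mean of a Gaussian prior, but the prior changes with $j$. In App. B.5 we verify (4) and show that $\liminf\gamma>0$. Hence no task distribution, Gaussian or not, makes the algorithm near-optimal across sample sizes.

## 4 An MP-Based Diagnostic for General Algorithms

Lemma 5 below expresses $\Gamma_i$ as a mean square. The gap can therefore be estimated without subtracting large quantities or forming a Jacobian.

> **Algorithm 1: estimating the gap**
>
> 1. Run (2) up to a horizon $T$.
> 2. Differentiate $\ell=\frac12\sum_{j=n}^{T-1}\|\hat z_{j+1}-\mathcal A_j(\hat z_{n+1:j})\|^2$, treating the imputations as free variables.
> 3. For each $n\le i<T$, record $\|\hat z_{i+1}-\hat\theta_T-\nabla_{\hat z_{i+1}}\ell\|^2$.
> 4. Average over independent runs.

Step 1 is already needed to sample the MP, and step 2 is one backward pass. If $\Gamma_i^T$ is the expectation of the recorded quantity, Lemma 5 and (5) give
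$$\bigl|\sqrt{\Gamma_i^T}-\sqrt{\Gamma_i}\bigr|\le\sqrt{S_{T-1}}+\sqrt{V_T}.$$

## 5 Conclusion

For stable, regular, likelihood-based algorithms in the Gaussian sequence model, the existence of a task distribution can be read off the martingale posterior. If any task distribution makes the algorithm near-Bayes optimal, its own MP does. For approximate martingales this happens exactly when the MP variance matches the degrees of freedom per observation.

# Appendix

## A Additional Discussions

### A.1 Limitations and Future Work

The criterion decides whether a task distribution exists. It cannot decide whether that distribution describes the user's actual task. The distribution in Theorem 1 depends on $z_{1:n}$, as a posterior does, unless $n=0$.

The proofs use Gaussian noise with known covariance, and the converse is limited to likelihood-based algorithms. Our stability condition concerns the fitted estimator, whereas that of Wang and Holmes concerns a single online update. We do not claim that the exponents in Theorems 1 and 2 are sharp, and we have not evaluated Algorithm 1 empirically.

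### A.2 Related Work

Wang and Holmes (2024) pass from near-optimality to properties of the MP, and Theorem 1 goes in the opposite direction. Fong and Yiu (2026) study Gaussian limits of parametric MPs. Battiston and Cappello (2026) prove asymptotic exchangeability beyond martingales. These works do not bound excess error under a constructed task distribution. Falck et al. (2024) test the martingale property as a necessary condition for Bayesian behaviour, and (3) identifies what must be added to it in our model.

Exact characterisations are known. Fortini et al. (2000) describe the predictive rules of exchangeable sequences. Daras et al. (2023) show that a continuous-time denoiser is a posterior mean when it is a martingale and induces the score of a density. Howard et al. (2025) give a related statement for diffusion bridges. The role of Jacobian symmetry in the exact problem is thus established. Our results concern approximate optimality at integer sample sizes, are uniform in the dimension, and reduce the symmetry condition to one scalar. For related comparisons of particular estimators with posterior means, see Ali et al. (2019) and Liu (2026).

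Several ideas in the proofs come from elsewhere. Lemma 5 uses the integration by parts behind score matching (Hyvärinen, 2005). Lemma 6 is related to the approximation of measures by mixtures of Gaussian shifts (Eldan, 2018). Transferring an information quantity along a Wasserstein coupling follows Polyanskiy and Wu (2016). The innovation coupling in App. B.3 is standard in stochastic localisation (El Alaoui et al., 2022). Identity (3) is analogous to relations between irreversibility and fluctuation–response violations in physics (Harada and Sasa, 2005).

## B Deferred Proofs

We abbreviate $\theta=\hat\theta_\infty$ and $V=V_n$, and use the following standard facts.

- **Log-Sobolev inequality** (Gross, 1975). If $f$ is a density with locally Lipschitz logarithm, then $\mathrm{KL}(f\,\|\,\mathcal N(b,I))\le\frac12\mathbb E_{x\sim f}\|\nabla\log f(x)+x-b\|^2$.
- **Transport inequality** (Talagrand, 1996). For every law $\mu$, $W_2^2(\mu,\mathcal N(b,I))\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N(b,I))$, where $W_2$ is the 2-Wasserstein distance.
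- **Stein, Poincaré and Bessel.** For standard Gaussian $\xi$ and Lipschitz $f$, we have $\mathbb E[f(\xi)\xi^\top]=\mathbb E\,Df(\xi)$ and $\mathbb E\|f(\xi)-\mathbb Ef(\xi)\|^2\le\mathbb E\|Df(\xi)\|_F^2$. For any square-integrable $X$, $\|\mathbb E[X\xi^\top]\|_F^2\le\mathbb E\|X\|^2$.
- **Hardy's inequality.** $\sum_{j\ge1}(j^{-1}\sum_{i\le j}\delta_i)^2\le4\sum_{i\ge1}\delta_i^2$.

### B.1 Two Lemmas

Define
$$\Psi_i=\sum_{j>i}J_{i,j}^\top\xi_{j+1}.$$
The summands are martingale differences and $\|J_{i,j}\|_F^2\le dL^2/j^2$. The series therefore converges in $L^2$, with $\mathbb E_i\Psi_i=0$ and $\mathbb E\|\Psi_i\|^2=S_i$.

**Lemma 5.** *We have $D_i=\mathbb E\langle\Psi_i,\theta-\hat\theta_i\rangle$, and hence*
$$\Gamma_i=\mathbb E\|\Psi_i-(\theta-\hat\theta_i)\|^2 .$$

*Proof.* For $T>i$, the density of $\hat z_{n+1:T}$ is $q_T\propto\exp(-\frac12\sum_{j=n}^{T-1}\|z_{j+1}-\mathcal A_j\|^2)$. Its score in $z_{i+1}$, evaluated at the imputations, is

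$$s_{i,T}=-\xi_{i+1}+\sum_{j=i+1}^{T-1}J_{i,j}^\top\xi_{j+1}. \tag{5}$$

The imputations up to $T$ are Lipschitz functions of finitely many Gaussians, so they have all moments. Thus the locally Lipschitz field $q_T\mathcal A_T$ and its first derivatives are integrable, and its divergence in $z_{i+1}$ integrates to zero. This gives
$$\mathbb E\langle s_{i,T},\hat\theta_T\rangle=-\mathbb E\operatorname{tr}J_{i,T}.$$
The right side is at most $dL/T$ in absolute value. Letting $T\to\infty$ yields $\mathbb E\langle\Psi_i,\theta\rangle=D_i$. Finally, $\mathbb E\langle\Psi_i,\hat\theta_i\rangle=0$, and expanding the square gives the second claim. ∎

**Lemma 6.** *Let $n\le j<l$. On an extension of the probability space there are i.i.d. standard Gaussians $w_{j+1:l}$, independent of $(\mathcal F_j,\theta)$, such that*
$$\sum_{i=j+1}^l\mathbb E\|\hat z_i-\theta-w_i\|^2\le\sum_{i=n}^{l-1}\Gamma_i .$$

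*Proof.* For $T>l$ let $\vartheta_T=\mathcal A_T(0,\ldots,0,\hat z_{l+1:T})$. By stability, $\|\vartheta_T-\hat\theta_T\|\le(L/T)\sum_{i=n+1}^l\|\hat z_i\|$, so $\vartheta_T\to\theta$ in $L^2$.

Given $\hat z_{l+1:T}$, the vector $\vartheta_T$ is constant and the conditional density of $\hat z_{n+1:l}$ has scores (5). The log-Sobolev inequality gives
$$\mathbb E\,\mathrm{KL}\bigl(\mathrm{Law}(\hat z_{n+1:l}\mid\hat z_{l+1:T})\,\big\|\,p_{\vartheta_T}^{\otimes(l-n)}\bigr)\le\frac12\sum_{i=n}^{l-1}\mathbb E\|s_{i,T}+\hat z_{i+1}-\vartheta_T\|^2 .$$
By Lemma 5, the right side tends to $\frac12\sum_{i=n}^{l-1}\Gamma_i$.

By data processing, the left side dominates the divergence between the law of $(\vartheta_T,\hat z_{n+1:l})$ and the law of $\vartheta_T$ followed by $l-n$ i.i.d. draws from $p_{\vartheta_T}$. Both laws converge weakly as $T\to\infty$. Joint lower semicontinuity of KL gives
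$$\mathbb E\,\mathrm{KL}\bigl(\mathrm{Law}(\hat z_{n+1:l}\mid\theta)\,\big\|\,p_\theta^{\otimes(l-n)}\bigr)\le\frac12\sum_{i=n}^{l-1}\Gamma_i .$$

By the chain rule, the same bound holds for $\mathrm{Law}(\hat z_{j+1:l}\mid\mathcal F_j,\theta)$ against $p_\theta^{\otimes(l-j)}$. Apply the transport inequality conditionally, with measurably chosen optimal couplings, and write the coupled Gaussian sample as $\theta+w_i$. The conditional law of $w_{j+1:l}$ is standard Gaussian, which gives the independence. ∎

The divergence bounded in this proof need not be small. Only its size relative to $\sum_iV_i$ will matter.

### B.2 Proof of Theorem 1

Nonnegativity follows from Lemma 5. All risks below are taken under $\nu$.

**Part (i), upper bound.** Put $k=N-n$ and apply Lemma 6 with $(j,l)=(n,N)$. Then $z_i=\theta+w_i$ are i.i.d. data from a task $\theta\sim\nu$, and $\delta_i=\|z_i-\hat z_i\|_2$ satisfies $\sum_i\delta_i^2\le\Delta$. We have $R_n=V_n$, and by stability

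$$\sqrt{R_j}\le\sqrt{V_j}+\frac Lj\sum_{i=n+1}^j\delta_i\qquad(n<j\le N). \tag{6}$$

The inequalities of Minkowski and Hardy give the upper bound.

**Part (i), lower bound.** Write $\bar{\mathcal R}=\sum_{j=n}^{N-1}\bar R_j$ and $p_\nu=\int p_t^{\otimes k}\,\nu(dt)$. The log-ratio $\log(p_\theta^{\otimes k}/p_\nu)$ depends on the $k$ observations only through their sum $y$, and equals
$$\iota(\theta,y)=\langle\theta,y\rangle-\frac k2\|\theta\|^2-\log\int e^{\langle t,y\rangle-k\|t\|^2/2}\,\nu(dt).$$
It has at most quadratic growth and is concave in $y$. Its gradient in $y$ is $\theta$ minus the posterior mean. Let $y$ and $\hat y$ be the sums of $z_{n+1:N}$ and $\hat z_{n+1:N}$. We bound $\mathbb E\,\iota(\theta,\hat y)$ from both sides.

The quantity $\mathbb E\,\iota(\theta,y)$ is the mutual information between $\theta$ and $z_{n+1:N}$. The posterior predictive minimises expected KL loss, so the chain rule gives
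$$\mathbb E\,\iota(\theta,y)\le\sum_{j=n}^{N-1}\mathbb E\,\mathrm{KL}(p_\theta\,\|\,p_{m_j})=\bar{\mathcal R}/2 .$$
We also have $\|\hat y-y\|_2^2\le k\Delta$, and $k\bar R_N\le\bar{\mathcal R}$ because Bayes risks are non-increasing. By concavity,

$$\mathbb E\,\iota(\theta,\hat y)\le\mathbb E\,\iota(\theta,y)+\mathbb E\langle\theta-m_N,\hat y-y\rangle\le\bar{\mathcal R}/2+\sqrt{\bar{\mathcal R}\Delta}. \tag{7}$$

In the other direction, $\mathrm{KL}(q_N\,\|\,p_\nu)\ge0$ gives
$$\mathbb E\,\iota(\theta,\hat y)\ge\mathbb E\log\frac{p_\theta^{\otimes k}}{q_N}(\hat z_{n+1:N})=\frac12\sum_{i=n}^{N-1}\mathbb E\bigl(\|\xi_{i+1}\|^2-\|\hat z_{i+1}-\theta\|^2\bigr)=\frac12\sum_{i=n}^{N-1}(2D_i-V_i).$$
Lemma 5 and Cauchy–Schwarz give $D_i\ge V_i-\sqrt{V_i\Gamma_i}$. The last expression is therefore at least $\mathcal V/2-\sqrt{\mathcal V\Delta}$. Combining this with (7),
$$(\sqrt{\mathcal V}-\sqrt\Delta)^2\le(\sqrt{\bar{\mathcal R}}+\sqrt\Delta)^2,$$
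which proves the lower bound.

**Part (ii).** We may assume $\gamma>0$, since the argument works with any upper bound on $\gamma$ in $(0,L^{-2}]$. Put $\varepsilon=L\sqrt\gamma\le1$ and $\mu_i=\mathbb E_i\theta$. Since $\mathbb E_i\Psi_i=0$, Lemma 5 and Jensen's inequality give

$$\|\mu_i-\hat\theta_i\|_2^2\le\gamma V,\qquad V_i=\|\theta-\mu_i\|_2^2+\|\mu_i-\hat\theta_i\|_2^2\le2V. \tag{8}$$

*Step 1: the excess error is small on average.* Taking $N=j$ in (6) gives $\sqrt{R_j}\le\sqrt{V_j}+\varepsilon\sqrt V$. Thus $R_j\le V_j+4\varepsilon V$, and
$$x_j:=V_j+4\varepsilon V-\bar R_j\ \ge\ R_j-\bar R_j\ \ge\ 0 .$$
Part (i) gives $\mathcal V-\bar{\mathcal R}\le4\sqrt{\mathcal V\Delta}\le6k\varepsilon V$. Hence, for every $N>n$,

$$\sum_{l=n}^{N-1}x_l\le10N\varepsilon V. \tag{9}$$

*Step 2: the spread cannot drop abruptly.* For $n\le j<l$, take $w_{j+1:l}$ from Lemma 6 and set
$$\tilde\theta=\mathcal A_l(\hat z_{n+1:j},\,\mu_j+w_{j+1},\ldots,\mu_j+w_l).$$
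By independence, $\mathbb E\langle\tilde\theta,\theta-\mu_j\rangle=0$. By stability, Lemma 6 and $\|\theta-\mu_j\|_2\le\sqrt V$,
$$\|\hat\theta_l-\tilde\theta\|_2\le\frac Ll\Bigl((l-j)\sqrt V+\sqrt{(l-j)\,l\gamma V}\Bigr)\le\Bigl(L\frac{l-j}l+\varepsilon\Bigr)\sqrt V .$$
Orthogonality of martingale increments gives
$$\|\theta-\mu_j\|_2^2-\|\theta-\mu_l\|_2^2=\mathbb E\langle\mu_l,\theta-\mu_j\rangle=\mathbb E\langle\mu_l-\tilde\theta,\theta-\mu_j\rangle\le\|\mu_l-\tilde\theta\|_2\sqrt V .$$
Using (8) at both $j$ and $l$, we obtain

$$V_j-V_l\le\Bigl(L\frac{l-j}l+3\varepsilon\Bigr)V. \tag{10}$$

*Step 3: every sample size.* Fix $j\ge n$ and let $h=\lfloor j\gamma^{1/4}\rfloor$. By (9) with $N=j+h+1$, some $l\in[j,j+h]$ satisfies
$$x_l\le10(1+\gamma^{-1/4})\varepsilon V\le20L\gamma^{1/4}V .$$
Since $\bar R_j\ge\bar R_l$, (10) gives
$$R_j-\bar R_j\le x_j\le x_l+V_j-V_l\le24L\gamma^{1/4}V. \qquad ∎$$

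### B.3 Proof of Theorem 2

**A coupling.** Let $\theta_0\sim\pi$ and $X_t=(t-n)\theta_0+B_t$ for $t\ge n$, where $B$ is an independent Brownian motion with $B_n=0$. The increments $z_j=X_j-X_{j-1}$ are i.i.d. data from the task.

Let $\mathcal G_t$ be the filtration of $X$, and let $m_t$ and $\Sigma_t$ be the posterior mean and covariance given $\mathcal G_t$. Since $X_t$ is sufficient, $m_t$ agrees at integer times with the posterior mean in §2. The innovation theorem and the filtering equation (Liptser and Shiryaev, 2001, Chs. 7–8) state that
$$\hat B_t=X_t-\int_n^tm_s\,ds$$
is a $\mathcal G_t$-Brownian motion, and that $dm_t=\Sigma_t\,d\hat B_t$ for $t>n$. We run (2) with $\xi_j=\hat B_j-\hat B_{j-1}$.

**The MP tracks the posterior mean.** Put $u_j=\|\hat\theta_j-m_j\|_2$. We have
$$z_j-\hat z_j=\int_{j-1}^j\mathbb E(m_j-\hat\theta_{j-1}\mid\mathcal G_s)\,ds,$$
so $\|z_j-\hat z_j\|_2\le u_j+\sqrt{\omega_0V}$. Compare both $\hat\theta_j$ and $m_j$ with $\mathcal A_j(z_{n+1:j})$. Stability gives
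$$u_j\le\alpha+\frac LjU_j,\qquad\text{where}\quad U_j=\sum_{i=n+1}^ju_i,\quad \alpha=\bigl(\sqrt{\mathcal E(\pi)}+L\sqrt{\omega_0}\bigr)\sqrt V .$$
Hence $U_j\le(U_{j-1}+\alpha)(1+\frac L{j-L})$. Since $n\ge2L$, iteration gives
$$U_j\le j\alpha\Bigl(\frac{j-L}{n-L}\Bigr)^L\le j\alpha(2j/n)^L .$$
It follows that $u:=\max_{n\le j\le N+1}u_j$ satisfies

$$u^2\le C_L(N/n)^{2L}\bigl(\mathcal E(\pi)+\omega_0\bigr)V. \tag{11}$$

**The Jacobians are nearly symmetric.** For $n<j\le N$ define the $\mathcal G$-martingale differences
$$\zeta_j=J_j\xi_{j+1}-(m_{j+1}-m_j).$$
Split $\{n+1,\ldots,N\}$ into at most $2N/h$ blocks $\{t,\ldots,t+k-1\}$ with $k\le h$. Apply the definition of $\omega_h$ at $i=t-1$, once with this $k$ and once with $k=0$. This gives
$$\Bigl\|\sum_{j=t}^{t+k-1}J_j\xi_{j+1}-(\hat\theta_{t+k}-\hat\theta_t)\Bigr\|_2\le2\sqrt{\omega_hV}.$$
The sum of the $\zeta_j$ over a block therefore has norm at most $2u+2\sqrt{\omega_hV}$. By orthogonality,

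$$Z^2:=\sum_{j=n+1}^N\mathbb E\|\zeta_j\|^2\le\frac{8N}h\bigl(u+\sqrt{\omega_hV}\bigr)^2. \tag{12}$$

By the Itô isometry,
$$\mathbb E(\zeta_j\xi_{j+1}^\top\mid\mathcal G_j)=J_j-H_j,\qquad H_j=\mathbb E\Bigl(\int_j^{j+1}\Sigma_t\,dt\Bigm|\mathcal G_j\Bigr).$$
The matrix $H_j$ is symmetric, so $\|J_j-J_j^\top\|_F\le2\|J_j-H_j\|_F$. Bessel's inequality then gives
$$\sum_{j=n+1}^N\mathbb E\|J_j-J_j^\top\|_F^2\le4Z^2 .$$

**Bounding the gap.** For $n\le i\le N$,
$$\begin{aligned}\Psi_i-(\theta-\hat\theta_i)={}&\sum_{j=i+1}^N\bigl[(J_j^\top-J_j)\xi_{j+1}+\zeta_j\bigr]+(m_{N+1}-\hat\theta_{N+1})-(m_{i+1}-\hat\theta_{i+1})\\&-(\hat\theta_{i+1}-\hat\theta_i)+\Psi_N-(\theta-\hat\theta_{N+1}).\end{aligned}$$
By Lemma 5,
$$\sqrt{\Gamma_i}\le3Z+2u+\sqrt{\omega_0V}+2\sqrt{\tau_NV}.$$
For $i>N$, the same lemma gives $\Gamma_i\le2(V_i+S_i)\le2\tau_NV$. Substituting (11) and (12) completes the proof. ∎

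### B.4 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Write $\hat\theta_{j+1}-\hat\theta_j=r_j(Y_j)+g_j$, so that $\mathbb E_jg_j=0$. By Stein's identity,
$$G_j:=\mathbb E_j[g_j\xi_{j+1}^\top]=\mathbb E_jJ_{j+1}.$$
Put $M_i=\sum_{j\ge i}\mathbb E\|g_j\|^2$ and $P_i=\sum_{j>i}\mathbb E\|G_j\|_F^2$. The inequalities of Bessel, Poincaré and Minkowski give

$$P_i\le M_i\le S_i,\qquad\bigl|\sqrt{V_i}-\sqrt{M_i}\bigr|\le\rho\le\kappa\sqrt V. \tag{13}$$

In particular, $M_i\le M_n\le4V$.

Differentiating the definition of $r_j$ gives $Dr_j(Y_j)=G_j(I+J_j)-J_j$ almost surely for $j>n$. The operator norm of $J_j$ is at most $L/n$, so

$$\Bigl(\sum_{j>n}\mathbb E\|J_j-G_j\|_F^2\Bigr)^{1/2}\le\frac Ln\sqrt{P_n}+\rho\le2\kappa\sqrt V. \tag{14}$$

Hence $\sqrt{S_i}\le\sqrt{P_i}+2\kappa\sqrt V$. Together with (13), this shows that $P_i,M_i,S_i,V_i$ are all $O(V)$ and differ pairwise by $O(\kappa V)$, uniformly in $i$.

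Now expand $\theta-\hat\theta_i=\sum_{j\ge i}(r_j(Y_j)+g_j)$ in Lemma 5. Using (14) and Cauchy–Schwarz,
$$D_i=\sum_{j>i}\mathbb E\operatorname{tr}(J_jG_j)+O(\rho\sqrt{S_i})=\sum_{j>i}\mathbb E\operatorname{tr}(J_j^2)+O(\kappa V).$$
Since $2\|J\|_F^2-2\operatorname{tr}(J^2)=\|J-J^\top\|_F^2$, it follows that
$$\Gamma_i=2(V_i-D_i)+O(\kappa V)=\sum_{j>i}\mathbb E\|J_j-J_j^\top\|_F^2+O(\kappa V).$$
The last sum is largest at $i=n$, which proves (3). The bound on $\tau_N$ follows because $S_i$ is non-increasing.

Finally, for $l\ge i$,
$$\hat\theta_{l+1}-\hat\theta_i-\sum_{j=i+1}^lJ_j\xi_{j+1}=\sum_{j=i}^lr_j(Y_j)+\Bigl[g_i+\sum_{j=i+1}^l(g_j-G_j\xi_{j+1})\Bigr]+\sum_{j=i+1}^l(G_j-J_j)\xi_{j+1}.$$
The three terms have second moments at most $\rho^2$, $M_i-P_i$ and $4\kappa^2V$. Each is $O(\kappa V)$, so $\omega_h=O(\kappa)$. ∎

*Proof of Corollary 4.* Theorem 1(ii) gives (c)⇒(b), and (b)⇒(a) is immediate. Since $\omega_0\le\omega_h$ for every $h$, (4) implies $\omega_0\to0$. Under (a), Theorem 2 with $N=Kn$ and $h=\lfloor\delta n\rfloor$ then gives
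$$\limsup\gamma\le C_LK\limsup\frac{\omega_{\lfloor\delta n\rfloor}}\delta+8\limsup\tau_{Kn}.$$
Let $\delta\downarrow0$ and then $K\to\infty$ to obtain (c). The remaining claims follow from Theorem 3. ∎

### B.5 Deferred Proofs in Section 3.2

**Nonlinear regularisation.** By monotonicity, $a_j=(j\,\mathrm{id}+F)^{-1}$ is well defined and $1/j$-Lipschitz. Its Jacobian $(jI+DF(a_j))^{-1}$ is $\lambda/j^3$-Lipschitz in operator norm.

At $x=y+a_j(y)$, the estimating equation gives $a_{j+1}(x)=a_j(y)$. Hence $r_j(y)=\mathbb E\,a_{j+1}(x+\xi)-a_{j+1}(x)$. Taylor's theorem and the chain rule yield
$$\|r_j\|\le\frac{\lambda d}{2j^3},\qquad\|Dr_j\|_F\le\frac{2\lambda d}{j^3},$$
so $\rho\lesssim\lambda d/n^2$.

For the backward correction, fix $N_0>n$ and keep $a_j$ for $j\ge N_0$. For $j=N_0-1,\ldots,n$, redefine $a_j(y)$ as the fixed point of the contraction $a\mapsto\mathbb E\,a_{j+1}(y+a+\xi)$. By induction,
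$$\|a_j(y)-a_j(y')\|\le\frac{\|y-y'\|+\|a_j(y)-a_j(y')\|}{j+1},$$
so $a_j$ remains $1/j$-Lipschitz. The drift now vanishes below $N_0$, and $\rho\lesssim\lambda d/N_0^2$.

**Early stopping.** Put $f_j=(1-e^{-j/n})/j$, so that $f_j\le1/j$ and $|f_{j+1}-f_j|\le j^{-2}$. The recursion $Y_{j+1}=(1+f_j)Y_j+\xi_{j+1}$ with $Y_n=0$ gives $\mathbb EY_j^2\le j^2/n$ and
$$\theta=c_iY_i+\sum_{j>i}c_j\xi_j,\qquad c_j=\frac1j\prod_{l\ge j}\Bigl(1-\frac{e^{-l/n}}{l+1}\Bigr).$$
For $j\ge n$, both $jc_j$ and $jf_j$ lie in $[1-e^{-j/n},1]$. Therefore $V$ is of order $1/n$, while $S_i\le1/i$ and $V_i\le e^{-2i/n}/n+1/i$. This gives $\tau_{Kn}\lesssim1/K$.

Next,
$$\hat\theta_{j+1}-\hat\theta_j-f_j\xi_{j+1}=(f_{j+1}-f_j)Y_{j+1}+f_j^2Y_j$$
has $L^2$ norm $O(n^{-3/2})$. Hence $\omega_h\lesssim(h+1)^2/n^2+1/n$, and (4) holds.

By Lemma 5, $\Gamma_n\ge\sum_{j>n}(f_j-c_{j+1})^2$. Fatou's lemma gives
$$\liminf_{n\to\infty} n\Gamma_n\ge\int_1^\infty\Bigl[1-e^{-x}-\exp\Bigl(-\int_x^\infty\frac{e^{-s}}s\,ds\Bigr)\Bigr]^2\frac{dx}{x^2}.$$
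The bracket is continuous and equals approximately $0.632-0.803$ at $x=1$. The integral is therefore positive, and $\liminf\gamma>0$. ∎
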